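# Tight Quality Guarantees for Basic-MoE Object Selection on Independent and Strongly Rayleigh Data

Claude

*Autonomous unpublished manuscript*

When objects satisfy a query only with some probability, a system that must return a plain set can aim for the set with the highest expected $F_\alpha$-measure. The Basic-MoE algorithm of Nuray-Turan et al. does so approximately, by replacing an expected ratio with a ratio of expectations. Its authors proved, for independent objects and fixed $\alpha<1$, that the error of this estimate vanishes as the expected number $\mu$ of correct objects grows. In this paper we find the optimal constants for the estimate and for the returned answer. Our bounds hold for every $\alpha>0$ and every strongly Rayleigh distribution, a class that contains independent objects and independent blocks of mutually exclusive objects. First, for an answer of $k\ge1$ objects, the expected quality minus its estimate lies between $-1/(ed)$ and $\gamma/d$, where $d=\mu+k/\alpha$ and $\gamma=0.2984\ldots$. Neither constant can be lowered uniformly in $\alpha$. Second, given the probability that no object qualifies, Basic-MoE attains at least a fraction $1-9/(8\mu)$ of the optimal expected quality. The constant $9/8$ is optimal for each $\alpha$, even for independent objects. By comparison, the more recent reciprocal-moment rule for $F_1$ loses a fraction $(2-o(1))/\mu$ on some independent inputs.

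Categories and Subject Descriptors: H.2.4 [Database Management]: Systems—*Query processing*

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Object Selection Query, F-measure, Approximation Guarantee, Negative Dependence

## 1. INTRODUCTION

Entity resolution, information extraction and automatic tagging attach probabilities to the facts they produce. A selection query over such data yields a probability for each candidate object, whereas its user typically wants a set. Nuray-Turan et al. [2012] proposed to return the set with the highest expected $F_\alpha$-measure. Their Basic-MoE algorithm avoids computing this expectation exactly. It scores each prefix of the sorted candidate list by a closed-form estimate and keeps the best one.

The algorithm is supported by a hard error bound, Theorem 2 of that paper. For independent objects, the error of the estimate is $O(1/\mu)$, where $\mu$ is the expected size of the true answer. Later work gave tighter bounds for $F_1$, again under independence [Borges et al. 2024; Wang and Dai 2025]. These results concern the score of a fixed answer. The user is affected by a different quantity, the gap between the chosen answer and the best one. Moreover, candidates are not independent when several of them are alternative readings of one record. This leads to the question: *Exactly how much quality can Basic-MoE lose, and on what kind of data?*

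We answer it for strongly Rayleigh distributions, which include independent objects and independent blocks of mutually exclusive objects. The **main contributions** are:

- A reduction of strongly Rayleigh data to independent trials, and two-sided variance bounds on reciprocal moments of Bernoulli sums (Sections 3.2 and 3.3).
- An error bound for strongly Rayleigh data that is smaller than the original one at all parameter values. Its constants $1/e$ and $\gamma=0.2984\ldots$ are the best that hold for all $\alpha$ (Section 3.4).
- A proof that on such data Basic-MoE is a $(1-\frac{9}{8\mu})$-approximation, provided it is given the probability that the true answer is empty (Section 4.2).
- Independent instances on which the constant $9/8$ is attained as $\mu\to\infty$, for each fixed $\alpha$, and others on which the $F_1$ rule of Wang and Dai [2025] has constant $2$ (Section 4.3).
- Sharp additive error bounds for pairwise independent and for arbitrarily correlated objects (Section 5).

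The order $1/\mu$ was already known for independent objects, and we do not propose a new algorithm. What is new is the optimal constants, in particular for the returned answer, and their validity under dependence.

Section 2 fixes the notation. Sections 3 and 4 analyze the estimate and the answer, and Section 5 weakens the assumptions. Section 6 discusses related work and Section 7 concludes.

## 2. PRELIMINARIES

We define the problem in Section 2.1, recall Basic-MoE in Section 2.2, and describe the data model in Section 2.3.

### 2.1 Notation and Problem Definition

The candidate objects are numbered $1,\dots,n$, and the ground truth $G$ is a random subset of them. Let $V_i$ indicate that $i\in G$, and let $p_i=\mathbb E V_i$, where $p_1\ge\dots\ge p_n>0$. We write $N=|G|$, $\mu=\mathbb EN$ and $\sigma^2=\operatorname{Var}N$.

Fix $\alpha>0$. For an answer $A$ with $k=|A|\ge1$, put
$$X=|A\cap G|,\qquad \mu_A=\sum_{i\in A}p_i,\qquad \kappa=k/\alpha,\qquad d=\mu+\kappa .$$
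The quality of $A$, its expectation, and the estimate of that expectation are
$$F=\frac{(1+\alpha)X}{k+\alpha N}\in[0,1],\qquad f(A)=\mathbb EF,\qquad \hat f(A)=\frac{(1+\alpha)\mu_A}{k+\alpha\mu}.$$
The empty answer has $f(\emptyset)=\mathbb P(G=\emptyset)$. The goal is to approach $\mathrm{OPT}=\max_A f(A)$.

### 2.2 Basic-MoE Algorithm

Let $A_k=\{1,\dots,k\}$. Basic-MoE finds a prefix $B=A_k$, $k\ge1$, that maximizes $\hat f$. This prefix also maximizes $\hat f$ over all nonempty sets. The algorithm returns $B$ unless $f(\emptyset)>\hat f(B)$, in which case it returns $\emptyset$. Given $f(\emptyset)$ and the sorted probabilities, it takes $O(n)$ time.

For independent objects and $0<\alpha<1$, the proof of Theorem 2 of Nuray-Turan et al. [2012] gives
$$|f(A_k)-\hat f(A_k)|\le\frac{(1+\alpha)\alpha}{\alpha\mu+k}\left[\frac{\mu}{\alpha\mu/2+k}+\max\Big(\frac1\alpha,\frac\mu k\Big)\mu e^{-\mu/8}\right].\tag{1}$$

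**Example 2.2.1.** Take $\alpha=1$ and three independent objects with probabilities $1,\frac49,\frac49$.

| $k$ | 1 | 2 | 3 |
|---|---|---|---|
| $f(A_k)$ | $179/243\approx.737$ | $892/1215\approx.734$ | $121/162\approx.747$ |
| $\hat f(A_k)$ | $9/13\approx.692$ | $26/35\approx.743$ | $17/22\approx.773$ |

The estimate errs in both directions. Also, $f(A_k)$ falls and then rises, so the unimodality suggested in footnote 10 of [Nuray-Turan et al. 2012] does not hold. □

### 2.3 Dependencies in Data

The distribution of $G$ is *strongly Rayleigh* if the polynomial $\mathcal P(z_1,\dots,z_n)=\mathbb E\prod_{i\in G}z_i$ is nonzero whenever all $z_i$ have positive imaginary part [Borcea et al. 2009].

**Example 2.3.1.** Suppose the objects form independent blocks, and at most one object of each block is in $G$. Then $\mathcal P$ is a product of factors $1-\sum_ip_i+\sum_ip_iz_i$, one per block. Each factor has positive imaginary part when the $z_i$ do, so the distribution is strongly Rayleigh. The value $f(\emptyset)$ is the product of the constant terms and takes linear time to compute. Blocks of size one give independent objects. □

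Determinantal distributions and uniform spanning trees are further examples [Borcea et al. 2009].

## 3. HARD ERROR BOUND ON THE ESTIMATE

We first write the error as a covariance (Section 3.1) and remove the dependencies (Section 3.2). We then prove two lemmas on Bernoulli sums (Section 3.3) and derive the bound (Section 3.4).

### 3.1 Covariance Form of the Error

**Lemma 1.** For any distribution of $G$ and any nonempty $A$,
$$f(A)-\hat f(A)=-\operatorname{Cov}(F,N)/d,\tag{2}$$
$$\alpha d\operatorname{Cov}(F,N)=(1+\alpha)\operatorname{Cov}(X,N)-\alpha\,\mathbb E[F(N-\mu)^2].\tag{3}$$

*Proof.* We have $\alpha(d+N-\mu)F=(1+\alpha)X$. Taking expectations gives (2). Multiplying by $N-\mu$ before taking expectations gives (3). □

### 3.2 Reduction to Independent Trials

The next lemma lets us treat each object as a mixture of independent trials. It uses a standard partial fraction argument for stable polynomials.

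**Lemma 2.** Let $G$ be strongly Rayleigh. There are independent Bernoulli variables $\xi_1,\dots,\xi_r$ with means $\pi_j>0$, and weights $w_{ij}\ge0$ with $\sum_jw_{ij}\le1$, such that $N$ is distributed as $S=\sum_j\xi_j$ and, for every function $h$,
$$\mathbb E[V_ih(N)]=\sum_jw_{ij}\,\mathbb E[\xi_jh(S)].\tag{4}$$

*Proof.* The polynomial $P(t)=\mathcal P(t,\dots,t)=\mathbb Et^N$ has nonnegative coefficients and no zero in the upper half-plane. Its zeros are therefore real numbers $-\beta_1,\dots,-\beta_r\le0$. With $\pi_j=1/(1+\beta_j)$ we get $P(t)=\prod_j(1-\pi_j+\pi_jt)$, so $N$ is distributed as $S$.

Let $P_i(t)=\mathbb E[V_it^{N-1}]$ and suppose $\operatorname{Im}t>0$. If $z_i=z$ and all other variables equal $t$, then $\mathcal P=P(t)+(z-t)P_i(t)$. This has no zero with $\operatorname{Im}z>0$. Hence either $P_i(t)=0$ or $\operatorname{Im}(P(t)/P_i(t))\ge\operatorname{Im}t$. In both cases
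$$\operatorname{Im}\frac{P_i(t)}{P(t)}\le0,\qquad\left|\frac{P_i(t)}{P(t)}\right|\le\frac1{\operatorname{Im}t}.$$

By the second inequality, all poles of $P_i/P$ are simple. Their residues are real, and by the first inequality they are nonnegative. Since $\deg P_i<\deg P$, we may write $P_i/P=\sum_jw_{ij}/(t+\beta_j)$ with $w_{ij}\ge0$, sharing each residue equally among repeated zeros. Letting $t\to\infty$ along the imaginary axis in the second inequality gives $\sum_jw_{ij}\le1$.

Finally, $P(t)/(t+\beta_j)=\mathbb E[\xi_jt^{S-1}]$. Comparing coefficients yields (4). □

For $\kappa>0$ define
$$a_i(\kappa)=\mathbb E\Big[\frac1{\kappa+N}\,\Big|\,V_i=1\Big],\qquad g_j(\kappa)=\mathbb E\frac1{\kappa+1+S-\xi_j},\qquad H(\kappa)=\mathbb E\frac1{\kappa+S}.$$
By (4), $p_i=\sum_jw_{ij}\pi_j$ and $p_ia_i=\sum_jw_{ij}\pi_jg_j$. Thus *each $a_i$ is a convex combination of the $g_j$, with weights that do not depend on $\kappa$.* We also have
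$$f(A)=\Big(1+\frac1\alpha\Big)\sum_{i\in A}p_ia_i(|A|/\alpha),\qquad H(\kappa+1)\le g_j(\kappa)\le H(\kappa).\tag{5}$$

### 3.3 Reciprocal Moments of Bernoulli Sums

In this section $M$ is a sum of independent Bernoulli variables with means $\pi_l=1-q_l$. Its mean is $m$ and its variance is $v\le m$. We write $M_l$ for the sum without term $l$, and $M_{lj}$ for the sum without terms $l$ and $j$. Conditioning on one term at a time gives
$$\mathbb E[Mh(M)]=\sum_l\pi_l\,\mathbb Eh(M_l+1),\qquad\operatorname{Cov}(M,h(M))=\sum_l\pi_lq_l\,\mathbb E[h(M_l+1)-h(M_l)].\tag{6}$$

**Lemma 3.** Let $c>1$, $R=\mathbb E\frac1{c+M}$ and $C=-\operatorname{Cov}(M,\frac1{c+M})$. Then
$$\frac1R=c+m-\frac CR,\qquad\frac v{c+m+1}\le\frac CR\le\frac v{c+m-1}.$$
In particular, $c+m-1\le1/R\le c+m$.

*Proof.* The identity follows from $C=(c+m)R-1$. For the inequalities, define
$$u(x)=\frac1{(c+x)(c+x+1)},\qquad T_l=\mathbb Eu(M_l),\qquad T_{lj}=T_{jl}=\mathbb E\frac{u(M_{lj})}{c+M_{lj}+2}.$$
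By (6),
$$C=\sum_l\pi_lq_lT_l.\tag{7}$$
Conditioning on term $l$, and then applying (6) to $M_l$, gives
$$R=\mathbb E[(c+M_l+q_l)u(M_l)]=(c+m-1+2q_l)T_l-2\sum_{j\ne l}\pi_jq_jT_{lj}.\tag{8}$$
Hence $R\le(c+m+1)T_l$. Multiplying by $\pi_lq_l$ and summing proves the lower bound on $C/R$.

For the upper bound, (6) gives
$$\sum_{j\ne l}\pi_jT_{lj}=\mathbb E\frac{M_l\,u(M_l)}{c+M_l-1}\le T_l .$$
So (8) implies $R-(c+m-1)T_l\ge2\sum_{j\ne l}\pi_j(q_l-q_j)T_{lj}$. Multiply by $\pi_lq_l$, sum over $l$, and use the symmetry of $T_{lj}$:
$$vR-(c+m-1)C\ \ge\ 2\sum_{l<j}\pi_l\pi_j(q_l-q_j)^2T_{lj}\ \ge\ 0 .$$
The last claim of the lemma follows from $v\le m<c+m-1$. □

Let $\psi(y)=ye^{-y}$ and
$$\gamma=\max_{\lambda>0}\frac1\lambda\int_0^\lambda\psi(y)\,dy=\max_{\lambda>0}\frac{1-(1+\lambda)e^{-\lambda}}{\lambda}=0.2984\ldots$$

**Lemma 4.** For $b>0$ let $K(b)=-b\operatorname{Cov}(M,\frac1{b+M})\ge0$.

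(a) If $b\ge1$, then $K(b)\le\gamma$.

(b) If $M$ has at most $k$ terms, where $k\ge1$, then $(1+b/k)K(b)\le1/e$.

*Proof.* Let $\Phi(t)=\mathbb Et^M$. Since $\mathbb E\frac1{b+M}=\int_0^1t^{b-1}\Phi(t)\,dt$, we have
$$K(b)=b(b+m)\int_0^1t^{b-1}\Phi(t)\,dt-b=b\int_0^1t^{b-1}\big(m\Phi(t)-t\Phi'(t)\big)\,dt .$$
On $[0,1]$, the AM–GM inequality gives $\Phi(t)\le(1-p+pt)^k\le e^{-m(1-t)}$, where $p=m/k$ and $k$ bounds the number of terms. By the first expression for $K$, it suffices to prove (a) for a Poisson variable and (b) for a binomial variable. Let $Z$ have density $b(1-z)^{b-1}$ on $(0,1)$.

(a) For a Poisson variable, $m\Phi-t\Phi'=\psi(m(1-t))$, so
$$K(b)=\mathbb E\psi(mZ).\tag{9}$$
When $b\ge1$ the density of $Z$ is nonincreasing. It is therefore a mixture of uniform densities on intervals with left endpoint $0$, by Khinchine's representation. Each of these contributes at most $\gamma$.

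(b) We may assume $0<p<1$, since otherwise $K=0$. Put $q=1-p$, $\omega=p/q$ and $\ell=k+b$. For a binomial variable, $m\Phi-t\Phi'=kpq(1-t)(q+pt)^{k-1}$. Substituting $y=1-t$ and then $y=z/(q+pz)$ gives
$$\Big(1+\frac bk\Big)K(b)=\ell b\,pq\int_0^1y(1-y)^{b-1}(1-py)^{k-1}dy=\mathbb E\frac{\ell\,\omega Z}{(1+\omega Z)^{\ell+1}} .$$
The maximum of $\ell x(1+x)^{-\ell-1}$ over $x\ge0$ is $(1+1/\ell)^{-\ell-1}$, which is less than $1/e$. □

### 3.4 The Error Bound

**Theorem 1.** Let $G$ be strongly Rayleigh, let $\alpha>0$, and let $A$ be any nonempty answer. With $d=\mu+|A|/\alpha$:

(a) $\displaystyle-\frac1{ed}\le f(A)-\hat f(A)\le\frac\gamma d$.

(b) $\displaystyle|f(A)-\hat f(A)|\le\frac{(1+\alpha)\sigma^2}{\alpha d^2}$.

(c) $(1-1/d)f(A)\le\hat f(A)\le(1+1/d)f(A)$.

Even for independent objects, neither constant in (a) can be lowered uniformly in $\alpha$. For a fixed $\alpha$, neither can be lowered below $1/4$.

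*Proof.* Let $w_j=\sum_{i\in A}w_{ij}$, where the weights come from Lemma 2. Since $\sum_iP_i=P'$ and residues were shared equally, $\sum_{i=1}^nw_{ij}=1$. Hence $0\le w_j\le1$ and $\sum_jw_j\le k$. Every such vector is a convex combination of indicator vectors of sets $J$ with $|J|\le k$.

Apply (4) with $h(x)=(x-\mu)/(\kappa+x)$. It shows that $\operatorname{Cov}(F,N)$ is a convex combination of the numbers $\operatorname{Cov}(F_J,S)$, where
$$F_J=\Big(1+\frac1\alpha\Big)\frac{X_J}{\kappa+X_J+Y}\in[0,1],\qquad X_J=\sum_{j\in J}\xi_j,\qquad Y=S-X_J .$$
By (2), it suffices for (a) and (b) to bound these covariances.

(a) Write $\operatorname{Cov}(F_J,S)=\operatorname{Cov}(F_J,X_J)+\operatorname{Cov}(F_J,Y)$. As $X_J$ and $Y$ are independent, each term can be computed by conditioning on the other variable and averaging.

Given $Y$, put $b=\kappa+Y$. The first term is then $(1+1/\alpha)K(b)$ with $M=X_J$. Since $1/\alpha\le b/k$, Lemma 4(b) places it in $[0,1/e]$.

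Given $X_J=0$, the second term is zero. Given $X_J=x\ge1$, put $b=\kappa+x$. The second term is then $-(1+1/\alpha)(x/b)K(b)$ with $M=Y$. Since $(1+1/\alpha)x\le b$, Lemma 4(a) places it in $[-\gamma,0]$.

Thus $-\gamma\le\operatorname{Cov}(F_J,S)\le1/e$.

(b) The proof of (3) applies to $F_J$ and gives
$$\alpha d\operatorname{Cov}(F_J,S)=(1+\alpha)\operatorname{Var}X_J-\alpha\,\mathbb E[F_J(S-\mu)^2]\in[-\alpha\sigma^2,\,(1+\alpha)\sigma^2].$$

(c) Lemma 3 gives $d-1\le1/g_j(\kappa)\le d+1$. Hence $(d-1)a_i(\kappa)\le1\le(d+1)a_i(\kappa)$, and the claim follows from (5).

It remains to prove sharpness, using independent objects.

- Let $p_i=1/n$ and $A=A_n$. As $\alpha\to\infty$, $F$ tends to the indicator of $N\ge1$. So $\operatorname{Cov}(F,N)\to(1-1/n)^n$, which approaches $1/e$.
- For any $\alpha$, a single object with $p_1=1/2$ has $\operatorname{Cov}(F,N)=1/4$.
- Let $A$ consist of $k$ objects of probability one, and spread a further mass $\lambda$ evenly over a growing number of other objects. By (9), $-\operatorname{Cov}(F,N)\to\mathbb E\psi(\lambda Z)$ with $b=k(1+1/\alpha)$. For $k=1$, the maximizing $\lambda$, and $\alpha\to\infty$, this tends to $\gamma$. For fixed $\alpha$, $\lambda=b$, and $k\to\infty$, it tends to $\int_0^\infty\psi(y)e^{-y}dy=1/4$. □

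**Remark 1.** Since $\sigma^2\le\mu$, the bound in (b) is at most $\alpha(1+\alpha)\mu/(\alpha\mu+k)^2$. This is always smaller than the right side of (1). For a single block that contains exactly one true value, $\sigma=0$ and the estimate is exact. This is the attribute selection setting of Nuray-Turan et al. [2012]. □

**Example 3.4.1.** For $\alpha=1$, $\mu=20$ and $k=10$, the right side of (1) is about $0.286$. Theorem 1(a) bounds the error by $0.0123$. □

## 4. QUALITY OF THE SELECTED ANSWER

Applying Theorem 1(c) separately to the selected answer and to the optimal one bounds the relative loss by $2/\mu$. However, the two errors cannot both be extreme, because the two answers differ only in objects on opposite sides of a common threshold. We exploit this in Sections 4.1 and 4.2, and show in Section 4.3 that the resulting constant is exact.

### 4.1 Comparing Two Answer Sizes

We first prove an auxiliary inequality for a single trial $\xi_j$.

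**Lemma 5.** Let $\nu\ge\mu$ and $\nu>9/8$. Let $\kappa,\kappa'>0$ be such that $d=\mu+\kappa$ and $d'=\mu+\kappa'$ are at least $\nu$. Define
$$L_j=\nu g_j(\kappa)+(d-\nu)H(\kappa+1),\qquad U_j=\nu g_j(\kappa')+(d'-\nu)H(\kappa').$$
Then $L_j\ge\rho\,U_j$ for every $j$, where $\rho=1-\frac9{8\nu}$.

*Proof.* Write $\pi=\pi_j$ and $M=S-\xi_j$. Let $v=\operatorname{Var}M$ and $\theta=v/(\nu-\pi)$. Since $v\le\mu-\pi$, we have $\theta\in[0,1]$.

*Upper bound on $U_j$.* In this step all functions are evaluated at $\kappa'$. Because $g_j\le H$ and $\nu\ge\mu$, we have $U_j\le\mu g_j+\kappa'H$. By (6),
$$\kappa'H=1-\mathbb E\frac S{\kappa'+S}=1-\sum_l\pi_lg_l .$$
Therefore $U_j\le1+\sum_{l\ne j}\pi_l(g_j-g_l)$.

Take the notation of Lemma 3 for $M$ and $c=\kappa'+1$. Conditioning on $\xi_j$ and $\xi_l$ gives
$$g_j-g_l=(\pi-\pi_l)T_l\le\pi q_lT_l .$$
So $U_j\le1+\pi C$ by (7). Here $c+m-1=d'-\pi$, and Lemma 3 gives
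$$C\le\frac{vR}{d'-\pi}\le\frac v{(d'-\pi)^2}\le\frac v{(\nu-\pi)(\nu-1)} .$$
Consequently,
$$U_j\le1+\frac{\pi\theta}{\nu-1}.\tag{10}$$

*Lower bound on $L_j$.* Apply Lemma 3 with $c=\kappa+1$, first to $M$ and then to $S$, whose variance is at least $v$:
$$\frac1{g_j(\kappa)}\le d+1-\pi-\frac v{d+2},\qquad\frac1{H(\kappa+1)}\le d+1-\frac v{d+2}.$$
Every $x>0$ satisfies $x\ge2/d-1/(d^2x)$. Using this for both terms of $L_j$ yields
$$L_j\ge1-\frac1{d^2}\Big(d-\nu\pi-\theta(\nu-\pi)\frac d{d+2}\Big).\tag{11}$$

*Comparison.* Let $\Psi(\pi,\theta)$ be the right side of (11) minus $\rho$ times the right side of (10). For fixed $\nu$ and $d$, it is affine in each of $\pi$ and $\theta$. It is therefore enough to check $\Psi\ge0$ at the four corners of $[0,1]^2$.

At the three corners with $\pi\theta=0$,
$$\Psi\ge1-\frac1d-\rho\ge\frac9{8\nu}-\frac1\nu>0 .$$
At the corner $(1,1)$, put $\lambda=\nu-1>0$. Then $\rho(1+1/\lambda)=1-1/(8\lambda)$, and expanding gives
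$$8\lambda d^2\,\Psi(1,1)=(d-4\lambda)^2+8\lambda-\frac{16\lambda^2}{d+2}.$$
If $d+2\ge2\lambda$, the last term is at most $8\lambda$ in size, so the sum is nonnegative. Otherwise $(d-4\lambda)^2>(2\lambda+2)^2\ge16\lambda$, while the last term is at most $16\lambda$ in size because $d>\lambda$. □

### 4.2 Approximation Guarantee

**Theorem 2.** Let $G$ be strongly Rayleigh and let $\alpha>0$. If $B$ maximizes $\hat f$ over nonempty sets, then for every nonempty $A$,
$$f(B)\ge\Big(1-\frac9{8\nu}\Big)f(A),\qquad\text{where }\nu=\mu+\frac{|A\cap B|}\alpha .$$

*Proof.* The claim is trivial when $\nu\le9/8$, so assume $\nu>9/8$. Let $\tau=\mu_B/(|B|+\alpha\mu)$, so that $\hat f(B)=(1+\alpha)\tau$. Every set $I$ satisfies $\sum_{i\in I}(p_i-\tau)\le\tau\alpha\mu$, with equality for $I=B$. Hence $p_i\ge\tau$ for $i\in B$, and $p_i\le\tau$ for $i\notin B$.

Put $\varepsilon_i=p_i$ for $i\in A\cap B$, and $\varepsilon_i=p_i-\tau$ for $i\in B\setminus A$. These weights are nonnegative, and their sum is $\tau\alpha\mu+\tau|A\cap B|=\tau\alpha\nu$. By Section 3.2 there are convex weights $y_j$, independent of the argument, such that
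$$\sum_{i\in B}\varepsilon_ia_i(\cdot)=\tau\alpha\nu\sum_jy_jg_j(\cdot).$$

Let $\kappa=|B|/\alpha$ and $\kappa'=|A|/\alpha$. With $d$ and $d'$ as in Lemma 5, we have $|B\setminus A|=\alpha(d-\nu)$ and $|A\setminus B|=\alpha(d'-\nu)$. Now (5) gives
$$f(B)\ge\Big(1+\frac1\alpha\Big)\Big[\sum_{i\in B}\varepsilon_ia_i(\kappa)+\tau|B\setminus A|\,H(\kappa+1)\Big]=\hat f(B)\sum_jy_jL_j,$$
$$f(A)\le\Big(1+\frac1\alpha\Big)\Big[\sum_{i\in B}\varepsilon_ia_i(\kappa')+\tau|A\setminus B|\,H(\kappa')\Big]=\hat f(B)\sum_jy_jU_j .$$
The second line uses $p_i\le\tau$ on $A\setminus B$ and adds the nonnegative terms for $i\in B\setminus A$. Lemma 5 completes the proof. □

**Theorem 3.** Let $G$ be strongly Rayleigh, let $\alpha>0$, and let Basic-MoE use the true value of $\mathbb P(G=\emptyset)$. Its answer $\hat A$ satisfies
$$f(\hat A)\ge\Big(1-\frac9{8\mu}\Big)\mathrm{OPT}.$$
For independent objects, $\mu$ may be replaced by $\mu+1/\alpha$.

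*Proof.* Let $A$ be an optimal answer. If the objects are independent, we may take $A$ to be a prefix [Lewis 1995; Nuray-Turan et al. 2012, Lemma 3].

If $A$ and $\hat A$ are both nonempty, apply Theorem 2. In the independent case both sets contain object 1, so $\nu\ge\mu+1/\alpha$.

If both are empty, there is nothing to prove. The two remaining cases follow from Theorem 1(c), since every nonempty answer has $d\ge\mu+1/\alpha$:

- If $A=\emptyset$ and $\hat A=B$, then $f(A)\le\hat f(B)\le(1+1/d)f(B)$, where $d=\mu+|B|/\alpha$.
- If $\hat A=\emptyset$ and $A\ne\emptyset$, then $f(\hat A)\ge\hat f(B)\ge\hat f(A)\ge(1-1/d)f(A)$, where $d=\mu+|A|/\alpha$. □

**Example 4.2.1.** For $F_1$ and independent objects with $\mu=20$, Basic-MoE reaches at least $94.6\%$ of the optimum. This holds however many candidates there are and however small the optimum is. □

### 4.3 Worst-Case Instances

We now show that $9/8$ cannot be improved. The same construction applies to the reciprocal-moment rule of Wang and Dai [2025] for $F_1$, which returns the prefix maximizing $2\mu_{A_k}/(k+\mu+1)$.

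**Theorem 4.** (a) Fix $\alpha>0$. For all large $\mu$ there is an instance with independent objects on which Basic-MoE has
$$f(\hat A)/\mathrm{OPT}=1-\frac9{8\mu}+O(\mu^{-2}).$$

(b) Let $\alpha=1$. For all large $\mu$ there is an instance with independent objects on which the reciprocal-moment rule attains at most $\big(1-\frac2\mu+O(\mu^{-2})\big)\mathrm{OPT}$.

*Proof.* Take $t=1/(1+\alpha\mu)$ and $s=\lceil3\alpha\mu\rceil$ in (a). Take $t=1/(\mu+2)$ and $s=\lceil\mu^{3/2}\rceil$ in (b). Let $p_1=1$, and let the next $s$ objects have probability $p=t(1+\mu^{-2})$. Spread the remaining mass $\mu-1-sp>0$ over objects of probability less than $t$.

For $k\le s+1$, the score of $A_k$ under the rule in question is
$$(1+\alpha)\frac{1+(k-1)p}{1/t+k-1}.$$
It increases strictly up to $k=s+1$, and longer prefixes score less. Since $f(\emptyset)=0$, the rule returns $B=A_{s+1}$. The score of $B$ is $1+O(\mu^{-2})$ times that of $A_1$.

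All probabilities except $p_1$ are $O(1/\mu)$, so $\operatorname{Var}(N-V_i)=\mu+O(1)$ for every $i$. Lemma 3, applied to $N-V_i$ with $c=\kappa+1$, gives
$$\frac1{a_i(\kappa)}=d+1-p_i-\frac\mu d+O(1/d),\qquad d=\mu+\kappa.\tag{12}$$
For $A_1$ we have $d=\mu+O(1)$. Hence
$$f(A_1)/\hat f(A_1)=d\,a_1=1+1/\mu+O(\mu^{-2}).$$

(a) For $B$ we have $d=4\mu+O(1)$ and $sp=3+O(1/\mu)$. By (12), up to $O(\mu^{-2})$, the value $d\,a_i$ equals $1+\frac1{16\mu}$ for $i=1$ and $1-\frac3{16\mu}$ for the other members of $B$. By (5), $f(B)/\hat f(B)$ is the average of these values with weights proportional to $p_i$. It therefore equals
$$1+\frac14\cdot\frac1{16\mu}-\frac34\cdot\frac3{16\mu}+O(\mu^{-2})=1-\frac1{8\mu}+O(\mu^{-2}).$$
Thus $f(B)/f(A_1)=1-\frac9{8\mu}+O(\mu^{-2})$. This bounds $f(B)/\mathrm{OPT}$ from above, and Theorem 3 gives the matching lower bound.

(b) Now $d=\Theta(\mu^{3/2})$ for $B$. By (12), $(d+1)a_i=1+O(\mu^{-2})$ for the $s$ objects of probability $p$. Object 1 has $(d+1)a_1=1+O(\mu^{-3/2})$, and it carries a share $O(\mu^{-1/2})$ of the mass of $B$. So $f(B)$ equals the score of $B$ up to a factor $1+O(\mu^{-2})$:
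$$f(B)=\frac2{\mu+2}\big(1+O(\mu^{-2})\big).$$
Since $f(A_1)=\frac2{\mu+1}\big(1+\frac1\mu+O(\mu^{-2})\big)$, the ratio $f(B)/f(A_1)$ is $1-\frac2\mu+O(\mu^{-2})$. □

For large $\mu$, the worst case of Basic-MoE is thus strictly better than that of the reciprocal-moment rule.

## 5. HANDLING OTHER DEPENDENCIES

Outside the strongly Rayleigh class, Lemma 1 still gives additive bounds. The relative bound of Theorem 1(c), however, can fail.

**Theorem 5.** Let $\alpha>0$ and let $A$ be nonempty.

(a) For any distribution of $G$, $|f(A)-\hat f(A)|\le\sigma/(2d)$.

(b) If the $V_i$ are pairwise independent, $|f(A)-\hat f(A)|\le1/d$.

Both constants are optimal for each $\alpha$. Under pairwise independence, $f(A)/\hat f(A)$ need not tend to 1 as $\mu\to\infty$.

*Proof.* (a) Use (2), the Cauchy–Schwarz inequality, and $\operatorname{Var}F\le1/4$. A single object with $p_1=1/2$ gives equality.

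(b) Here $\operatorname{Cov}(X,N)=\operatorname{Var}X\in[0,\mu_A]$ and $\sigma^2\le\mu$. So the right side of (3) lies in $[-\alpha\mu,(1+\alpha)\mu_A]$. Both endpoints have absolute value at most $k+\alpha\mu=\alpha d$. Thus $|\operatorname{Cov}(F,N)|\le1$, and (2) gives the bound.

For sharpness, let $p_1=1$ and $A=\{1\}$, and add $r\ge s\ge2$ further objects. With probability $\frac{(s-1)r}{s(r-1)}$, a uniformly random $s$-subset of them is in $G$. Otherwise none of them is. Each of these objects has probability $\frac{s-1}{r-1}$, and each pair has the square of this probability, so they are pairwise independent.

Put $c=1+1/\alpha$ and let $r\to\infty$. Then $\mu\to s$ and
$$f(A)\to\frac1s+\Big(1-\frac1s\Big)\frac c{c+s},\qquad\hat f(A)\to\frac c{c+s-1}.$$
Letting $s\to\infty$ gives $d\,(f(A)-\hat f(A))\to1$ and $f(A)/\hat f(A)\to1+1/c$. □

## 6. RELATED WORK

Lewis [1995] introduced the maximization of expected F-measure. He showed that under independence a prefix is optimal, and he gave a linear-time approximation with an error bound. Exact polynomial algorithms for independent objects are due to Chai [2005], Jansche [2007] and Ye et al. [2012]. The last of these takes quadratic time for rational $\alpha$. Li and Deshpande [2009] study the corresponding problem for the Jaccard metric in probabilistic databases. Waegeman et al. [2014] show that methods assuming independence can be far from optimal under arbitrary correlations, so some restriction is needed in Theorem 3.

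Dembczyński et al. [2017] and Schultheis et al. [2023] analyze fast approximations for general metrics. Estimates that use higher moments, including the higher-order variants of Nuray-Turan et al. [2012], can be more accurate than $\hat f$. Our lower bounds do not apply to them.

The closest results come from image segmentation, where $F_1$ is called the Dice score. Borges et al. [2024] bound $f/\hat f$ on both sides for independent labels, in terms of $k$, $\mu_A$ and $\mu$. Their upper bound is a Poisson expectation, so the Poisson comparison in Lemma 4 already appears in their work. Comparisons of this type go back to Hoeffding [1956].

Wang and Dai [2025], building on Dai and Li [2023], prove the error bound $2/(k+\mu)$ for their estimate under independence. They rely on the inequality $c+m-1\le1/R\le c+m$, in a slightly stronger form that derives from Chao and Strawderman [1972]. This inequality already implies Theorem 1(c) for independent objects. Lemma 3 adds a variance term on each side, and our proof of the constant $9/8$ uses both terms. Wang and Dai [2026] treat spatially localized dependence with a different estimate, which uses conditional means. In contrast, $\hat f$ uses only the marginal probabilities.

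The threshold description of the maximizer of $\hat f$, used at the start of the proof of Theorem 2, is well known; see Lipton et al. [2014] for $F_1$. The theory of strongly Rayleigh distributions, including the real-rootedness used in Lemma 2, is due to Borcea et al. [2009]. For determinantal distributions, the trials $\xi_j$ are those of the spectral decomposition of Hough et al. [2006].

## 7. CONCLUSIONS AND FUTURE WORK

We have sharpened the hard error bound for Basic-MoE and extended it from independent to strongly Rayleigh data. The constants $1/e$ and $\gamma$ for the estimate are the best that hold for all $\alpha$. Given the probability of an empty ground truth, the returned answer loses at most a fraction $9/(8\mu)$ of the optimum, and this constant is asymptotically exact for each $\alpha$.

Two questions remain open. One is the exact approximation ratio for small $\mu$, where Theorem 3 is weak or vacuous. The other is whether the constant $9/8$ extends to all negatively associated distributions.
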